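# Obtaining the Extremes with the Weighted Hypervolume Indicator: Reference Point Thresholds for Two and More Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hypervolume-based algorithms search for $\mu$ objective vectors of maximal weighted hypervolume, a so-called optimal $\mu$-distribution. Whether such a set contains the extremes of the Pareto front depends on the reference point. Auger, Bader, Brockhoff, and Zitzler gave sufficient conditions for two objectives that are independent of $\mu$, and left tight bounds open.

We study this question for any number $k\ge2$ of objectives. Consider a front with a regular $(k-1)$-dimensional piece, an extreme at which the front has a power-law shape, and reference points in a bounded range. We prove that the extreme is either never obtained, or obtained according to an explicit condition on $\mu$ and the reference point that is necessary and sufficient up to a constant factor. The critical distance from the nadir point has order $\mu^{-1/(k-1)}$ on the simplex and $\mu^{-2k/(k^2-1)}$ on the sphere. For normalized fronts containing all unit vectors, and weights between two positive constants, we characterize without any smoothness when one reference point yields these extremes for all $\mu\ge k$. For two objectives, a continuous weight, and a nondegenerate front with an asymptotic power law of exponent at least one at the extreme, we determine the threshold up to a factor $1+o(1)$.

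*Key words:* multiobjective optimization, hypervolume indicator, reference point, extreme points, optimal $\mu$-distributions

## 1. Introduction

The hypervolume indicator and its weighted version (Zitzler et al., 2007) turn a multiobjective problem into the task of placing $\mu$ points on the Pareto front. Users often want the extremes of the front to be among these points. The parameter that controls this is the reference point, so one would like to know how far from the nadir point it has to be.

The main result of Auger et al. (2012), their Theorems 4 and 5, gives sufficient distances for differentiable bi-objective fronts. These distances do not decrease with $\mu$, and the authors remark that tight bounds might be out of reach beyond linear fronts. Their Theorem 6 shows, under smoothness and slope conditions, that every positive distance eventually suffices, but it gives no rate. The exact dependence on $\mu$ is known for special bi-objective fronts, namely lines (Brockhoff, 2010) and hyperbolas (Friedrich et al., 2015).

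Less is known for more objectives. Auger et al. (2010) exhibit three-objective situations in which extremes cannot be guaranteed. Shukla et al. (2014) give sufficient conditions for fronts that are curves. Shang et al. (2021) solve certain fronts made of line segments and show that the simplex lattice need not be optimal on a planar front. For $\mu=\binom{H+k-1}{k-1}$, Ishibuchi et al. (2018) recommend the normalized distance $1/H$, which equalizes the contributions within this lattice. To our knowledge, the distance that optimal $\mu$-distributions require on a full-dimensional front with $k\ge3$ has not been determined, even in order of magnitude.

In this paper, we

- show, for compact normalized fronts containing the unit vectors and for weights between positive constants, that a finite reference point yields all unit vectors if and only if their trade-offs are bounded, with an explicit choice valid for all $\mu\ge k$ (Theorem 1);
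- determine for every $k$, up to a constant factor, which reference points in a bounded range yield an extreme of power-law shape, where the necessary condition assumes a regular piece of the front (Theorem 2, our main result);
- obtain the leading term of the threshold for $k=2$, given a continuous weight, an asymptotic power law of exponent $p\ge1$ at the extreme, and a slope that is nonzero on a set of positive measure (Theorem 3); and
- apply the results to the ZDT, DTLZ, and WFG problems.

Section 2 fixes the notation, and Sec. 3 estimates what one further point is worth to an optimal $\mu$-distribution. Section 4 turns these estimates into conditions on the reference point. Test problems follow in Sec. 5 and conclusions in Sec. 6. The longer proofs are in the appendix.

## 2. The Hypervolume Indicator: Setting and Notation

We minimize $k\ge2$ objectives and say that $a$ *dominates* $z$ if $a\le z$ componentwise. The front $\Phi$ is an infinite compact set in which no point dominates another. It is normalized to have ideal point $(0,\dots,0)$ and nadir point $(1,\dots,1)$. The reference point $r$ has coordinates $r_i=1+\varepsilon_i$ with *offsets* $\varepsilon_i>0$.

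The weight $w$ is measurable and lies between two positive constants on each bounded set. We write $w_-\le w\le w_+$ for such bounds on the box under consideration. With $d\nu=w\,dz$, the weighted hypervolume of $A$ is
$$I_{H,w}(A)=\nu(D(A)),\qquad D(A)=\bigcup_{a\in A}[a,r].$$
Lebesgue measure in the appropriate dimension is denoted by $|\cdot|$, the map $\pi_i$ deletes coordinate $i$, and $e_i$ is the $i$th unit vector.

An *optimal $\mu$-distribution* maximizes $I_{H,w}$ among the subsets of $\Phi$ with at most $\mu$ points. It exists by continuity and compactness. It has exactly $\mu$ points, because every further front point adds a small cube to the dominated set.

An *extreme* is a point $v\in\Phi\cap\{0,1\}^k$. For $k=2$ these are the two ends of the front. For larger $k$, the notion includes the corners of triangular and of inverted triangular fronts. Given $v$, put $I=\{i:v_i=1\}$ and $J=\{j:v_j=0\}$. Both sets are nonempty.

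**Definition 1 (Power-law shape).** *An extreme $v$ has exponents $\alpha\in(0,\infty)^k$ if there is a $K\ge1$ such that, with $d(a)=\max_{j\in J}a_j^{1/\alpha_j}$:*

- *(E1) $1-a_i\le K\,d(a)^{\alpha_i}$ for all $a\in\Phi$ and $i\in I$.*
- *(E2) For all $j\in J$ and $t\in(0,1]$, some $q=q^j(t)\in\Phi$ satisfies $q_j\le t^{\alpha_j}$, $q_l=0$ for $l\in J\setminus\{j\}$, and $q_i\le1-t^{\alpha_i}/K$ for all $i\in I$.*

A point of $\Phi\cap(0,1)^k$ is *regular* if $\Phi$ is a $C^1$ hypersurface near it and has there a normal with only positive entries.

**Example 1.** Let $\Phi=\{z\in[0,1]^k:F(z)=0\}$, where $F$ is $C^1$ with all partial derivatives in $[m,M]\subset(0,\infty)$. Then every extreme has exponents $(1,\dots,1)$ with $K=kM/m$. Indeed, $F(a)=F(v)$ gives $m\sum_I(1-a_i)\le M\sum_Ja_j$, hence (E1). For (E2), set the coordinates in $I$ to $1-t/K$ and apply the intermediate value theorem to $q_j\in[0,t]$. The point of $\Phi$ on the diagonal is regular.

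More generally, consider the front $F(\varphi_1(z_1),\dots,\varphi_k(z_k))=0$ for increasing homeomorphisms $\varphi_i$ of $[0,1]$. Suppose that $|\varphi_i(x)-v_i|$ is within constant factors of $|x-v_i|^{1/\alpha_i}$. Substituting in (E1) and (E2), with $t$ reduced by a constant factor, shows that the extreme $v$ has exponents $\alpha$.

## 3. Properties of Optimal $\mu$-Distributions

### 3.1. Finitely Many Points

We start with an obstruction that extends Theorem 3 of Auger et al. (2012). It says that only properly efficient points of $\Phi$, in the sense of Geoffrion (1968), are ever selected.

**Proposition 1 (Bounded trade-offs).** *If $a$ belongs to an optimal $\mu$-distribution $A$, there is an $L<\infty$ with $\max_i(a_i-b_i)\le L\max_j(b_j-a_j)$ for all $b\in\Phi$.*

*Proof.* Otherwise there are $b^n\in\Phi\setminus\{a\}$ for which $u_n=\max_i(a_i-b^n_i)$ and $t_n=\max_j(b^n_j-a_j)$ satisfy $t_n/u_n\to0$. Every limit point of $(b^n)$ dominates $a$, so $b^n\to a$. Choose $\rho>0$ such that $a+[-\rho,\rho]^k$ lies below $r$ and misses $D(A\setminus\{a\})$.

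Replacing $a$ by $b^n$ loses $O(t_n)$. For large $n$, it gains the box with side $[a_i-u_n,a_i)$ in a direction $i$ attaining $u_n$ and sides $[a_j+t_n,a_j+\rho]$ in the others. The gain is at least $w_-u_n(\rho-t_n)^{k-1}$ and eventually exceeds the loss. □

The central quantity in our proofs is the largest gain from one additional point,
$$g=g(A)=\max_{q\in\Phi}\nu\bigl(D(\{q\})\setminus D(A)\bigr)>0 .$$
We compare it with the exclusive regions $X_a=D(\{a\})\setminus D(A\setminus\{a\})$. Such comparisons are modeled on the micro–macro inequalities of quantization theory (Graf et al., 2012). For $k=2$, Bringmann and Friedrich (2010) bound the least contribution in a manner similar to part (b) below.

**Proposition 2 (Value of one point).** *Let $A$ be an optimal $\mu$-distribution.*

- *(a) $\nu(X_a)\ge g$ for all $a\in A$.*
- *(b) $g\le w_+\,r_1\cdots r_k\;\mu^{-k/(k-1)}$.*
- *(c) If $\Phi$ has a regular point, then $g\ge c\,\mu^{-k/(k-1)}$, where $c>0$ depends only on $\Phi$ and $w$.*

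*Proof.* (a) Exchanging $a$ for a point attaining $g$ changes the hypervolume by at least $g-\nu(X_a)$.

(b) If $z\in X_a$, $z'\in X_b$, and $z\le z'$, then $a$ dominates $z'$, so $a=b$. Hence, for each $i$, the sets $\pi_iX_a$ are pairwise disjoint. The inequality $|X|^{k-1}\le\prod_i|\pi_iX|$ of Loomis and Whitney (1949) and Hölder's inequality give
$$\sum_{a\in A}|X_a|^{(k-1)/k}\le\prod_{i=1}^k\Bigl(\sum_{a\in A}|\pi_iX_a|\Bigr)^{1/k}\le(r_1\cdots r_k)^{(k-1)/k}.$$
By (a), each $|X_a|$ is at least $g/w_+$.

(c) Let $n$ be the positive normal at the regular point. As $a,q\in\Phi$ approach this point, $n\cdot(a-q)=o(\|a-q\|)$. Within some neighborhood we therefore have
$$\max_j(a_j-q_j)\ge c_1\|a-q\|$$
with $c_1>0$. Restrict $q$ to a smaller compact patch inside $(0,1)^k$. After decreasing $c_1$, the inequality holds for all $a\in\Phi$, by compactness and because its left side is positive for $a\ne q$.

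For a small constant $c_2>0$, the patch contains $\mu+1$ points at mutual distances at least $2h$, where $h=c_2\mu^{-1/(k-1)}$. One of them, $q$, has distance at least $h$ from $A$. The cube $q+[0,c_1h)^k\subset[0,1]^k$ is dominated by $q$ and disjoint from $D(A)$. □

### 3.2. The Limit of Many Points for Two Objectives

For $k=2$, the value of a point can be determined asymptotically. Let
$$f(x)=\min\{a_2:a\in\Phi,\ a_1\le x\},\qquad x\ge0 .$$
This function is nonincreasing and right-continuous, hence differentiable almost everywhere. For continuous $w$, put
$$Z=\int_0^1\sqrt{-f'(x)\,w(x,f(x))}\,dx .$$
This is the normalizing constant in the density formula of Auger et al. (2012).

For a nondecreasing sequence $X=(x_1,\dots,x_n)$ in $[0,1]$, let the *gap* $G(X)$ be $\nu(D(\Phi))$ minus the hypervolume of the points $(x_i,f(x_i))$. Each of these points is dominated by a front point. The least gap $G_\mu$ among sequences of length $\mu$ is thus attained by the optimal $\mu$-distributions.

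**Proposition 3.** *Let $k=2$ and let $w$ be continuous.*

- *(a) Every optimal $\mu$-distribution minimizes $G(X)+\lambda_\mu n$ over sequences of all lengths $n$, where $\lambda_\mu=G_\mu-G_{\mu+1}$.*
- *(b) If some optimal $\mu$-distribution contains $(0,1)$, so does some optimal $(\mu+1)$-distribution.*
- *(c) $\mu^2\lambda_\mu\to Z^2/2$ as $\mu\to\infty$, uniformly in $r$.*

*Proof.* This auxiliary result uses known techniques: path swapping for Monge costs (Aggarwal et al., 1994) and a one-sided version of the quantization asymptotics of Bucklew and Wise (1982). Appendix 7.1 gives a complete proof. □

## 4. Reference Points That Yield the Extremes

### 4.1. Finitely Many Points

#### 4.1.1. A Bound Independent of $\mu$

The following monotonicity is the $k$-objective form of Lemma 2 of Auger et al. (2012).

**Lemma 1.** *Let $S\subset\{1,\dots,k\}$, and suppose that some optimal $\mu$-distribution for $r$ contains $e_i$ for all $i\in S$. Let $r'_i>r_i$ for $i\in S$ and $r'_i=r_i$ otherwise. Then every optimal $\mu$-distribution for $r'$ contains these unit vectors and is also optimal for $r$.*

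*Proof.* These unit vectors dominate all of $N=[0,r']\setminus[0,r]$. The optimal value for $r'$ is therefore the optimal value for $r$ plus $\nu(N)$. A set attaining it must be optimal for $r$ and dominate almost all of $N$.

Suppose such a set omits $e_i$ with $i\in S$. Then none of its points lies on the $i$th axis. It thus leaves undominated all $z\in N$ with $z_i>r_i$ and sufficiently small other coordinates, a contradiction. □

**Theorem 1 (Existence of a suitable reference point).** *Let $\Phi$ contain $e_1,\dots,e_k$, let $0<w_-\le w\le w_+$ hold everywhere, and put*
$$L=\max_i\ \sup_{a\in\Phi\setminus\{e_i\}}\frac{1-a_i}{\sum_{j\ne i}a_j},\qquad\Lambda=\frac{w_+}{w_-}L .$$
*If $L=\infty$, some unit vector belongs to no optimal $\mu$-distribution, for any $\mu$ and $r$. If $L<\infty$, $\mu\ge k$, and*
$$r_i>1+\Lambda+\dots+\Lambda^k\quad\text{for all }i,$$
*then every optimal $\mu$-distribution contains all unit vectors.*

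*Proof.* The first claim follows from Proposition 1. For the second, we use an auxiliary reference point with increasing coordinates, for which the unit vectors can be forced one at a time. See Appendix 7.2. □

#### 4.1.2. Matching Bounds in Terms of $\mu$

For an extreme $v$ with exponents $\alpha$, let $\beta=\sum_{j\in J}\alpha_j$ and
$$\Psi_v(r)=\Bigl(\prod_{i\in I}\varepsilon_i\Bigr)\Bigl(\min_{i\in I}\varepsilon_i^{1/\alpha_i}\Bigr)^{\beta}.$$
Up to a constant factor, this single number decides whether $v$ is selected.

**Theorem 2 (Threshold for an extreme).** *Let $k\ge2$ and let $v$ be an extreme with exponents $\alpha$. Fix $R>1$. There are constants $c,C>0$, independent of $\mu$ and $r$, such that the following hold for all $\mu\ge1$.*

- *(a) If $\max_J\alpha_j>\min_I\alpha_i$, then no optimal $\mu$-distribution contains $v$, whatever the reference point.*
- *(b) If $\max_J\alpha_j\le\min_I\alpha_i$, $r\in(1,R]^k$, and $\Psi_v(r)\ge C\mu^{-k/(k-1)}$, then every optimal $\mu$-distribution contains $v$.*
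- *(c) If $\Phi$ has a regular point, $r\in(1,R]^k$, and $\Psi_v(r)\le c\,\mu^{-k/(k-1)}$, then no optimal $\mu$-distribution contains $v$.*

*Proof.* If $\alpha_j>\alpha_i$ for some $j\in J$ and $i\in I$, then $q^j(t)$ improves on $v$ by at least $t^{\alpha_i}/K$ in objective $i$ and is worse by at most $t^{\alpha_j}$ in any objective. Letting $t\to0$ in Proposition 1 gives (a).

The difficulty in (b) and (c) is that, for $k\ge3$, exclusive regions near $v$ may have long thin arms. We bound each arm by sliding it into a region that a point $q^j(t)$ would newly dominate, whose measure is at most $g$. Appendix 7.3 carries this out. □

For triangular fronts, the bound $R$ can be removed.

**Corollary 1.** *Let $\Phi$ have a regular point and contain all unit vectors, each with exponents satisfying the inequality in Theorem 2(b). With the exponents $\alpha$ of $e_i$, put*
$$\theta_i=\frac{k}{k-1}\cdot\frac{\alpha_i}{\alpha_1+\dots+\alpha_k}.$$
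*There are $c,C,\mu_0>0$ such that, for all $\mu\ge\mu_0$ and $r\in(1,\infty)^k$, the point $e_i$ lies in every optimal $\mu$-distribution if $\varepsilon_i\ge C\mu^{-\theta_i}$, and in none if $\varepsilon_i\le c\,\mu^{-\theta_i}$.*

*Proof.* Since $\Psi_{e_i}(r)=\varepsilon_i^{1+\beta/\alpha_i}$, Theorem 2 gives the claim for $r\in(1,2]^k$. Choose $\mu_0$ with $C\mu_0^{-\theta_i}\le1$ for all $i$. For general $r$, put $r^\circ_i=\min(r_i,2)$ and $S=\{i:r_i>2\}$. The optimal sets for $r^\circ$ contain $e_i$ for $i\in S$. By Lemma 1, each optimal set for $r$ is optimal for $r^\circ$, and the claim for $r^\circ$ applies. □

### 4.2. The Limit of Many Points for Two Objectives

Let $k=2$. We treat the left extreme $(0,1)$, as the right one follows by exchanging the objectives. Define
$$\varepsilon^*_\mu(r_1)=\inf\{\varepsilon_2>0:\text{some optimal $\mu$-distribution contains }(0,1)\}.$$
By Lemma 1 this is an exact threshold. Above it, all optimal $\mu$-distributions contain the extreme, and below it none does.

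**Theorem 3 (Leading term of the threshold).** *For every $p\ge1$ there is a constant $\kappa_p\in[1/4,2^p]$, with $\kappa_1=1$, such that the following holds. Let $k=2$, let $w$ be continuous, let $Z>0$, and suppose that $1-f(x)\sim c_0x^p$ as $x\downarrow0$, where $c_0>0$. Then $\varepsilon^*_\mu(r_1)$ is nonincreasing in $\mu$, and*
$$\varepsilon^*_\mu(r_1)\sim\kappa_p\,c_0^{1/(p+1)}\left(\frac{Z^2}{w(0,1)\,\mu^2}\right)^{p/(p+1)}\qquad(\mu\to\infty),$$
*uniformly in $r_1>1$. In particular, if $-\infty<f'(0)<0$, then*
$$\varepsilon^*_\mu(r_1)\sim\frac1\mu\sqrt{\frac{-f'(0)}{w(0,1)}}\int_0^1\sqrt{-f'(x)\,w(x,f(x))}\,dx .$$

*Proof.* Magnifying the front at the extreme leads to a problem on the half-line that depends only on $p$ and the rescaled offset. We show that this problem has a single transition point, which defines $\kappa_p$. See Appendix 7.4. □

The front in Theorem 3 may have kinks and may be disconnected. For $f(x)=1-x$ and $w=1$, the theorem gives $1/\mu$, in agreement with the exact result of Brockhoff (2010).

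## 5. Application to Test Problems

In this section $w=1$, and all fronts are normalized.

### 5.1. Triangular and Inverted Fronts

The front $\sum_iz_i^p=1$ belongs to DTLZ1 for $p=1$, and to DTLZ2–4 and WFG4–9 for $p=2$ (Deb et al., 2005; Huband et al., 2006). By Example 1, $e_i$ has exponents $\alpha_i=1$ and $\alpha_j=1/p$ for $j\ne i$. For $p<1$, no extreme is ever selected. For $p\ge1$ we have $L=1$, so choosing all $r_i>k+1$ yields all extremes for every $\mu\ge k$. By Corollary 1, the critical offset for large $\mu$ has order
$$\mu^{-kp/((k-1)(k-1+p))}.$$
With three objectives, this is $\mu^{-1/2}$ on the simplex and $\mu^{-3/4}$ on the sphere.

For fixed $k$, the offset $1/H$ of Ishibuchi et al. (2018) has order $\mu^{-1/(k-1)}$. It therefore has the correct order on the simplex, although our bounds do not decide whether its constant suffices. On the sphere, it yields all extremes once $\mu$ is large.

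On the inverted front $\sum_i(1-z_i)^p=1$, the extreme $v=(0,1,\dots,1)$ has exponents $(1,1/p,\dots,1/p)$. For $p>1$, which includes the inverted sphere, it is never selected. For $p=1$,
$$\Psi_v(r)=\varepsilon_2\cdots\varepsilon_k\,\min_{i\ge2}\varepsilon_i,$$
so the offsets interact. With $k=3$, equal offsets have critical order $\mu^{-1/2}$, whereas fixing $\varepsilon_2$ lowers the critical order of $\varepsilon_3$ to $\mu^{-3/4}$.

### 5.2. Bi-Objective Problems

The table compares the sufficient offsets of Auger et al. (2012) with the thresholds of Theorem 3, for ZDT problems (Zitzler et al., 2000) and for the circle. Here $Z=2\sqrt2/3$ in the ZDT rows and $Z=\Gamma(3/4)^2/\sqrt\pi$ in the last row.

| Problem, extreme | $p$ | $c_0$ | Earlier offset | Asymptotic threshold |
|---|---|---|---|---|
| ZDT1 and ZDT4, right | 1 | $2$ | $2$ | $4/(3\mu)$ |
| ZDT2, right | 1 | $1/2$ | $1/2$ | $2/(3\mu)$ |
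| ZDT2, left | 2 | $1$ | $1/3$ | $\kappa_2(8/9)^{2/3}\mu^{-4/3}$ |
| DTLZ2–4 and WFG4–9, both | 2 | $1/2$ | $\approx0.18$ | $\kappa_2\,2^{-1/3}(Z/\mu)^{4/3}$ |

## 6. Conclusions

On fronts with a regular point, one additional point is worth an amount of order $\mu^{-k/(k-1)}$ for bounded reference points. Comparing this amount with $\Psi_v(r)$ decides, up to a constant factor, whether an obtainable extreme of power-law shape is selected. For two objectives, the assumptions of Theorem 3 also give the leading term of the threshold.

Two questions remain open. For $k\ge3$, the constants in our necessary and sufficient conditions do not match. For $p>1$, we characterize $\kappa_p$ but have no closed form for it.

## 7. Appendix

### 7.1. Proof of Proposition 3

Extend $f$ by the value $r_2$ on $[-1,0)$ and put
$$\ell(a,b)=\nu\{(x,y):a\le x<b,\ f(x)\le y<f(a)\}.$$
With $x_0=-1$ and $x_{n+1}=r_1$, we have $G(X)=\sum_{i=0}^n\ell(x_i,x_{i+1})$. Moreover,
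$$\ell(a,b')+\ell(a',b)\le\ell(a,b)+\ell(a',b')\qquad(a\le a'\le b'\le b),\tag{1}$$
because $\ell(a,b)-\ell(a,b')$ measures the set $\{b'\le x<b,\ f(x)\le y<f(a)\}$, which shrinks as $a$ increases.

**Part (a).** Let $X$ and $Y$ be optimal sequences of lengths $n-1$ and $n+1$. Take the least $i\in\{0,\dots,n-1\}$ with $y_{i+2}\le x_{i+1}$. Then $x_i\le y_{i+1}$. The sequences
$$(x_1,\dots,x_i,y_{i+2},\dots,y_{n+1}),\qquad(y_1,\dots,y_{i+1},x_{i+1},\dots,x_{n-1})$$
both have length $n$, so (1) gives $2G_n\le G_{n-1}+G_{n+1}$. By this convexity, $G_n+\lambda_\mu n$ is minimal at $n=\mu$.

**Part (b).** Let $X$ and $Y$ be optimal distributions of sizes $\mu$ and $\mu+1$, with $x_1=0$. Take the least $i\in\{1,\dots,\mu\}$ with $y_{i+1}\le x_{i+1}$. Then $x_i\le y_i$. By (1), exchanging the first $i$ entries does not increase the sum of the two gaps. Both new sequences are therefore optimal, and the longer one starts at $0$.

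**Part (c).** Let $G^\circ$ denote the part of the gap inside $[0,1]^2$, and $G^\circ_\mu$ its minimum. The two extremes dominate everything outside this square, so $G^\circ_\mu\le G_\mu\le G^\circ_{\mu-2}$ for every $r$. Convexity gives
$$\frac{G_\mu-G_{\mu+n}}n\le\lambda_\mu\le\frac{G_{\mu-n}-G_\mu}n\qquad(1\le n\le\mu).$$
Taking $n=\lfloor\delta\mu\rfloor$ and then $\delta\to0$, we see that it suffices to prove $\mu G^\circ_\mu\to Z^2/2$.

For $y\in[0,1]$, let $b(y)=\min\{x\ge0:f(x)\le y\}$. A point $(x,y)$ of the square belongs to the gap exactly when $x\ge b(y)$ and $[b(y),x]$ misses $X$. Let $\eta$ be the image of the measure $w(b(y),y)\,dy$ under $b$. The image of $dy$ is the Stieltjes measure $-df$, and $y=f(b(y))$ unless $b(y)$ is one of the countably many jumps of $f$. Hence the absolutely continuous part of $\eta$ has density $m(x)=-f'(x)w(x,f(x))$.

*Lower bound.* Let $X$ have length $\mu$, and let $u(x)$ be the distance from $x$ to the first point of $X\cup\{1\}$ in $[x,1]$. For fixed $T>0$, uniform continuity of $w$ gives, uniformly in $X$,
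$$\mu G^\circ(X)\ge(1-o(1))\int\min(\mu u,T)\,d\eta\ge(1-o(1))\int_0^1\min(\mu u,T)\,m\,dx .$$
Replacing $m$ by a step function $\tilde m\ge0$ with $N$ pieces changes the last integral by at most $T\|m-\tilde m\|_1$. The breakpoints and $X$ cut $[0,1]$ into at most $\mu+N$ intervals. An interval of length $\Delta$ contributes at least
$$\frac{\tilde m}\mu\int_0^{\mu\Delta}\min(t,T)\,dt\ \ge\ \min(Z\sqrt{\tilde m},T\tilde m)\,\Delta-\frac{Z^2}{2\mu}.$$
For $\tilde m>0$, this is the tangent inequality for the convex function $s\mapsto\int_0^s\min(t,T)\,dt$ at $s=\min(Z/\sqrt{\tilde m},T)$. For $\tilde m=0$ it is trivial.

Sum over the intervals. Then let $\mu\to\infty$, $\tilde m\to m$ in $L^1$, and $T\to\infty$, in this order. We obtain $\liminf\mu G^\circ_\mu\ge Z^2-Z^2/2$.

*Upper bound.* Let $\rho$ be a continuous positive probability density on $[0,1]$ with distribution function $S$. Take $x_i=S^{-1}((i-\omega)/\mu)$ for $i=1,\dots,\mu$, with $\omega$ uniform in $[0,1]$. The interval $[b,x]$ misses these points with probability $(1-\mu(S(x)-S(b)))_+$. Compute the expected gap by substituting $x=b(y)+t/\mu$. The integrand is bounded and vanishes for $t>1/\min\rho$, so dominated convergence gives
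$$\limsup\mu G^\circ_\mu\le\frac12\int\rho\,dx\int\frac{d\eta}\rho .$$
This bound is invariant under scaling of $\rho$. By approximation in $L^1(dx+\eta)$, it extends to Borel functions between two positive constants.

Choose $\rho=T$ on a Lebesgue null set carrying the singular part of $\eta$, and $\rho=\min(\sqrt m+1/T,T)$ elsewhere. The two integrals are at most $Z+1/T$ and $Z+\eta([0,1])/T$. Letting $T\to\infty$ finishes the proof. □

### 7.2. Proof of Theorem 1

Choose $\Lambda'>\Lambda$ such that $r'_i=\sum_{n=0}^i(\Lambda')^n<r_i$ for $i=1,\dots,k$, and set $r'_0=1$. Then $r'_i-1=\Lambda'r'_{i-1}$. By Lemma 1, it suffices to show that an optimal $\mu$-distribution $A$ for $r'$ contains all unit vectors.

Suppose not, and let $i$ be the largest index with $e_i\notin A$. The set $A$ contains fewer than $k\le\mu$ unit vectors, and all of them have $i$th coordinate zero. We can therefore choose a point $a\in A$ with maximal $i$th coordinate that is not a unit vector.

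Within $\pi_i[0,r']$, let $U$ be the set not dominated by $\pi_iA$. Let $E$ be the set dominated by $\pi_ia$ but not by $\pi_i(A\setminus\{a\})$. Since no point of $A$ lies on the $i$th axis, $|U|>0$. Replacing $a$ by $e_i$ gains at least $w_-(r'_i-1)|U|$. By the maximality of $a_i$, it loses at most $w_+(1-a_i)|E|$.

For $j\ne i$, consider the set $\{y:0\le y_j<a_j,\ \pi_jy\in\pi_jE\}$. Each of its points lies below a point of $E$ and is not dominated by $\pi_ia$, so the set is contained in $U$. These sets are disjoint for different $j$, because $j$ is the only coordinate with $y_j<a_j$.

The extent of $E$ in each direction $j$ is at most $r'_{i-1}$. For $j<i$ this follows from $r'_j\le r'_{i-1}$, and for $j>i$ the point $e_j\in A\setminus\{a\}$ forces $y_j<1$. Hence
$$|U|\ge\sum_{j\ne i}a_j|\pi_jE|\ge\frac{|E|}{r'_{i-1}}\sum_{j\ne i}a_j\ge\frac{(1-a_i)|E|}{L\,r'_{i-1}} .$$
(For $k=2$, a nonempty $\pi_jE$ has measure one.) The loss is thus at most $w_-\Lambda r'_{i-1}|U|$, while the gain is at least $w_-\Lambda'r'_{i-1}|U|$. This contradicts optimality. □

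### 7.3. Proof of Theorem 2

Let $A$ be an optimal $\mu$-distribution, let $g=g(A)$, and let $w_\pm$ bound $w$ on $[0,R]^k$. Put
$$P=\prod_{i\in I}\varepsilon_i,\qquad\tau=\min_{i\in I}\varepsilon_i^{1/\alpha_i},\qquad\gamma=\min_{i\in I}\alpha_i,$$
so that $\Psi_v(r)=P\tau^\beta$.

**Part (b).** Set $C_1=kw_+(2^kK+2kK^2/w_-)$. Choose $\delta\in(0,1)$ and then $M\ge1$ such that
$$\delta^\gamma\le\frac1{2K^2},\qquad C_1\delta^\gamma<1,\qquad w_-\delta^\beta M>\max(1,C_1).\tag{2}$$
Define $s>0$ by $Ps^\beta=Mg$. Proposition 2(b) and the hypothesis give $(s/\tau)^\beta\le Mw_+R^k/C$. Also, $\tau$ is bounded in terms of $R$ and $\alpha$. For a sufficiently large constant $C$, we therefore have
$$s\le1,\qquad s^{\alpha_i}\le\varepsilon_i/M\quad(i\in I).\tag{3}$$

*Step 1: Replacing the points near $v$ by $v$ costs little.* For $0<\sigma\le\delta s$, let
$$B_\sigma=\{a\in A:d(a)\le\sigma\},\qquad N_\sigma=D(A)\setminus D\bigl((A\setminus B_\sigma)\cup\{v\}\bigr).$$
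We claim that
$$\nu(N_\sigma)\le C_1(\sigma/s)^\gamma g.\tag{4}$$
Put $\eta_i=K\sigma^{\alpha_i}$ for $i\in I$. By (2) and (3),
$$\frac{\eta_i}{s^{\alpha_i}}\le K\Bigl(\frac\sigma s\Bigr)^\gamma\le\frac1{2K},\qquad\eta_i\le\varepsilon_i.\tag{5}$$
Every $z\in N_\sigma$ is dominated by a point of $B_\sigma$, so (E1) gives $z_l\ge1-\eta_l$ for all $l\in I$. It is not dominated by $v$, so $z_i<1$ for some $i\in I$. Fix $i$ and consider the points of $N_\sigma$ with $z_i<1$.

Those with $z_j<s^{\alpha_j}$ for all $j\in J$ have volume at most
$$s^\beta\eta_i\prod_{l\in I\setminus\{i\}}2\varepsilon_l\le2^kMg\,\frac{\eta_i}{\varepsilon_i}\le2^kK\Bigl(\frac\sigma s\Bigr)^\gamma g .$$

For $j\in J$, let $N_{ij}$ consist of those with $z_j\ge s^{\alpha_j}$, and put $Y=\pi_iN_{ij}$. Then $|N_{ij}|\le\eta_i|Y|$. Consider
$$W=\{z:\pi_iz\in Y,\ 1-s^{\alpha_i}/K\le z_i<1-\eta_i\}.$$
By (E2) and (5), the point $q^j(s)$ dominates all of $W$. No point of $W$ is dominated by $B_\sigma$, because $z_i<1-\eta_i$. None is dominated by $A\setminus B_\sigma$, because each lies below a point of $N_\sigma$. The definition of $g$ and (5) give
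$$g\ge\nu(W)\ge w_-|Y|\,\frac{s^{\alpha_i}}{2K}.$$
Consequently $|N_{ij}|\le2K^2(\sigma/s)^\gamma g/w_-$. Summing over $i$ and $j$ and multiplying by $w_+$ proves (4).

*Step 2: At most one point is near $v$.* Suppose that $B_{\delta s}$ has at least two points. Replace them all by $v$ and a point attaining $g$. The new set has at most $\mu$ points. By (4), its hypervolume is larger by at least $g-C_1\delta^\gamma g>0$, which is impossible.

*Step 3: There is such a point, and it is $v$.* The box
$$Q=\{z:0\le z_j\le(\delta s)^{\alpha_j}\ (j\in J),\ \ 1\le z_i\le r_i\ (i\in I)\}$$
has volume $\delta^\beta Mg$. It is dominated by $v$ and disjoint from $D(A\setminus B_{\delta s})$. If $B_{\delta s}$ were empty, adding $v$ would gain more than $g$ by (2). Hence $B_{\delta s}=\{a\}$ for some $a$.

Suppose $a\ne v$. Then $\sigma=d(a)>0$ by (E1), and $B_\sigma=\{a\}$. Choose $j\in J$ with $a_j=\sigma^{\alpha_j}$. Replacing $a$ by $v$ gains the part of $Q$ with $z_j<a_j$. Since $\alpha_j\le\gamma$, this gain is at least
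$$w_-\delta^\beta Mg\Bigl(\frac\sigma{\delta s}\Bigr)^{\alpha_j}\ge w_-\delta^\beta Mg\Bigl(\frac\sigma s\Bigr)^\gamma>C_1\Bigl(\frac\sigma s\Bigr)^\gamma g .$$
It exceeds the loss (4), a contradiction. Thus $v\in A$.

**Part (c).** Suppose $v\in A$. All front points have coordinates at most one, so
$$X_v=\prod_{i\in I}[1,r_i]\times U,$$
where $U\subset\prod_{j\in J}[0,r_j]$ is the set not dominated by the $J$-coordinates of any other point of $A$. Proposition 2(a) gives $g\le w_+P|U|$.

Now choose $M\ge1$ with $M^\gamma\ge2kKw_+/w_-$, and put $t=M\tau$. If $t>1$, then $|U|\le R^kt^\beta$, so $g\le w_+R^kPt^\beta$.

If $t\le1$, take $i\in I$ with $\varepsilon_i=\tau^{\alpha_i}$, and let $U_j=\{y\in U:y_j\ge t^{\alpha_j}\}$ for $j\in J$. Consider the set of all $z$ with
$$z_J\in U_j,\qquad1-t^{\alpha_i}/K\le z_i<1,\qquad1\le z_l\le r_l\quad(l\in I\setminus\{i\}).$$
It is dominated by $q^j(t)$. None of its points is dominated by $v$, since $z_i<1$, or by the rest of $A$, since $z_J\in U$. Its volume is $|U_j|PM^{\alpha_i}/K$, and this is at most $g/w_-$. Hence $w_+P|U_j|\le g/(2k)$. From $|U|\le t^\beta+\sum_j|U_j|$ we obtain $g\le w_+Pt^\beta+g/2$.

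In both cases, $g\le2w_+R^kM^\beta\,\Psi_v(r)$. By Proposition 2(c), this is incompatible with $\Psi_v(r)\le c\,\mu^{-k/(k-1)}$ for a sufficiently small constant $c$. □

### 7.4. Proof of Theorem 3

Monotonicity in $\mu$ follows from Proposition 3(b). For the asymptotics, let
$$\ell_p(a,b)=\int_a^b(t^p-a^p)\,dt .$$
This function also satisfies (1). For $0=\zeta_0\le\zeta_1\le\dots\le\zeta_n$, put
$$E_{\kappa,\lambda}(\zeta_1,\dots,\zeta_n)=\kappa\zeta_1+\sum_{i=0}^{n-1}\ell_p(\zeta_i,\zeta_{i+1})+\lambda n .$$
A *ground state* for $(\kappa,\lambda)$, where $\kappa,\lambda>0$, is an unbounded sequence $0\le\xi_1\le\xi_2\le\cdots$ such that each initial segment minimizes $E_{\kappa,\lambda}$ among the sequences of any length with the same last entry. When $\lambda$ is omitted, it equals $1/2$. Ground states are strictly increasing, since deleting a repeated entry saves $\lambda$. Define
$$\kappa_p=\inf\{\kappa>0:\text{some ground state for $\kappa$ starts at }0\}.$$

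**Step 1: Optimal distributions converge to ground states.** Fix $\kappa>0$, write $w_0=w(0,1)$, and define $h=h_\mu$ by
$$w_0c_0h^{p+1}=Z^2/\mu^2 .$$
Along any sequence $\mu\to\infty$, take optimal distributions $(x_i^\mu)$ for $\varepsilon_2=\kappa c_0h^p$ and arbitrary $r_1=r_1(\mu)>1$. Put $\xi^\mu_i=x^\mu_i/h$, and measure all costs in units of $w_0c_0h^{p+1}$. The assumptions on $f$ and $w$ give
$$\ell(ha,hb)\to\ell_p(a,b),\qquad\ell(-1,hb)\to\kappa b+\ell_p(0,b),\tag{6}$$
uniformly for bounded $0\le a\le b$. By Proposition 3, the distributions minimize the gap plus a price per point that tends to $1/2$.

For each integer $a\ge0$, the rescaled distributions eventually meet $[a,a+2]$. Otherwise, inserting $a+1$ would gain at least $(a+1)^p-a^p-o(1)\ge1-o(1)$, which exceeds the price. The number of rescaled points in $[0,a]$ stays bounded, since deleting them all increases the gap by at most $\ell(-1,h(a+3))=O(1)$.

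A subsequence therefore converges entrywise to an unbounded sequence $(\xi_i)$. Suppose that a competitor $\zeta$ had smaller $E_{\kappa,1/2}$ than $(\xi_1,\dots,\xi_n)$. Replace its last entry by $\xi^\mu_n$ and its other entries by $\min(\zeta_i,\xi_n^\mu)$. By (6), substituting the result for the first $n$ points would lower the penalized gap for large $\mu$. Thus $(\xi_i)$ is a ground state for $\kappa$. Applied to $f(x)=1-x^p$ and $w=1$, this also shows that ground states exist for every $\kappa>0$.

**Step 2: Bounds on $\kappa_p$.** Let $a<b$ be consecutive entries of a ground state, where $a=\xi_0=0$ is allowed. Inserting their midpoint saves at least $((b-a)/2)^{p+1}$ and costs $1/2$. Hence $b-a\le2$.

If $\xi_1=0$, deleting it shows $\kappa\xi_2\ge1/2$, so $\kappa\ge1/4$. If $\xi_1>0$, moving it to $0$ shows $\kappa\xi_1\le\xi_1^p(\xi_2-\xi_1)$, so $\kappa\le2^p$. Therefore $1/4\le\kappa_p\le2^p$.

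For $p=1$ we have $\ell_1(a,b)=(b-a)^2/2$. By strict convexity, all differences $\xi_{i+1}-\xi_i$ with $i\ge1$ have a common value $\Delta$. Replacing $n\ge2$ of these intervals by $n\pm1$ equal ones gives
$$\frac n{n+1}\Delta^2\le1\le\frac n{n-1}\Delta^2,$$
so $\Delta=1$. The derivative of the energy with respect to $\xi_1$ is then $\kappa+\xi_1-1$. Hence $\xi_1=\max(0,1-\kappa)$ and $\kappa_1=1$.

**Step 3: For $\kappa'>\kappa_p$, every ground state starts at $0$.** We combine the crossing argument of Aubry and Le Daeron (1983) with a dilation. Choose $\kappa<\kappa'$ and a ground state $(\xi_i)$ for $\kappa$ with $\xi_1=0$. Suppose that $(\xi'_i)$ is a ground state for $\kappa'$ with $\xi'_1>0$. For $\theta>1$, homogeneity shows that $y_i=\theta\xi'_i$ is a ground state for $(\theta^p\kappa',\theta^{p+1}/2)$.

If the chain
$$\xi_1<y_1<\xi_2<y_2<\cdots$$
holds throughout, then $\xi_i/\xi'_i\to\theta$, because $\xi_{i+1}-\xi_i\le2$. This is possible for at most one $\theta$. We can thus choose $\theta>1$ such that the chain fails and
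$$(\theta^{p+1}-1)/2<(\kappa'-\kappa)\xi'_1.\tag{7}$$
With $y_0=0$, the first failure takes one of two forms, for some $n\ge1$.

- If $y_{n-1}\le\xi_n<\xi_{n+1}\le y_n$, compare $(\xi_1,\dots,\xi_{n+1})$ with $(y_1,\dots,y_{n-1},\xi_{n+1})$, and $(y_1,\dots,y_n)$ with $(\xi_1,\dots,\xi_n,y_n)$.
- If $\xi_n<y_n<y_{n+1}\le\xi_{n+1}$, compare $(\xi_1,\dots,\xi_{n+1})$ with $(y_1,\dots,y_n,\xi_{n+1})$, and $(y_1,\dots,y_{n+1})$ with $(\xi_1,\dots,\xi_n,y_{n+1})$.

Evaluate each competitor with the parameters of the ground state it is compared with, and add the two changes in energy. By (1), the $\ell_p$-terms do not increase. The terms for the first entries change by at most
$$(\kappa-\theta^p\kappa')y_1\le-(\kappa'-\kappa)\xi'_1 .$$
This includes $n=1$ in the first case, where the first competitor starts at $\xi_2\le y_1$. The price terms change by $(\theta^{p+1}-1)/2$ in the first case and by $0$ in the second. By (7), the total change is negative, which contradicts the minimality of one of the two segments.

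**Step 4: Back to finite $\mu$.** Let $0<\kappa<\kappa_p$. If the distributions of Step 1 contained $(0,1)$ for infinitely many $\mu$, a limit would be a ground state for $\kappa$ starting at $0$. This is excluded by the definition of $\kappa_p$.

Now let $\kappa>\kappa_p$, and suppose that $x_1^\mu>0$ for infinitely many $\mu$. By Steps 1 and 3, along a subsequence we have $\xi_1^\mu\to0$ and $\xi_2^\mu\to\xi_2$. Moving the first point to $(0,1)$ gains $[0,x_1^\mu)\times[1,r_2]$ and loses $[x_1^\mu,x_2^\mu)\times[f(x_1^\mu),1)$. Optimality gives
$$\kappa c_0h^px^\mu_1\le(1+o(1))\,c_0(x_1^\mu)^px_2^\mu,\qquad\text{that is,}\qquad\kappa\le(1+o(1))(\xi_1^\mu)^{p-1}\xi_2^\mu .$$
For $p>1$, the right side tends to $0$. For $p=1$, it tends to $\xi_2=1=\kappa_1$. Both contradict $\kappa>\kappa_p$.

The sequence $r_1(\mu)$ was arbitrary. Together with the threshold property from Lemma 1, the two cases give $\varepsilon_\mu^*(r_1)/(c_0h_\mu^p)\to\kappa_p$ uniformly in $r_1$. Inserting the definition of $h_\mu$ proves the theorem. □
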